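# Bahadur Representations for the Median Absolute Deviation of Regression Residuals with Many Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the residuals of an M-estimator in a linear model with $n$ observations, an intercept and $p$ Gaussian covariates. The loss is convex and Lipschitz with a unique minimizer, and it need not be smooth. The errors are i.i.d. with a continuous distribution function, and no moments are assumed. When $p/n$ has a limit in $(0,1)$, we construct an i.i.d. sample which, together with three scalar statistics, reproduces all but $o_p(n)$ of the residuals exactly. This gives Bahadur representations and central limit theorems for the norm of the estimation error and for the residual distribution function. It gives the same for the residual median absolute deviation (MAD) and its modifications, if the loss is $C^2$ near plus and minus the limiting MAD. For piecewise smooth losses, including least absolute deviations and Huber's loss, the remainder for the MAD is $O_p(n^{-3/4})$. When $p\to\infty$ and $p=o(n)$, we show under mild local conditions that the classical linear term for the MAD remains valid after a deterministic recentering. It fails when $p/n$ has a limit in $(0,1)$.

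*AMS Subject Classification:* Primary 62G30. Secondary 60F05, 62J05.

*Key words and phrases:* Median absolute deviation; Bahadur representation; residual empirical process; high-dimensional regression; coupling.

## 1 Introduction

The MAD of the residuals is a standard robust measure of scale in regression. For a univariate sample, Mazumder and Serfling (2009) linearized the MAD and its modifications under very weak conditions, and they named regression as a next step. With few covariates the residuals are close to the errors, and the univariate theory carries over (Welsh, 1986). When the number of covariates is comparable to the sample size, the fit is inconsistent and no such reduction is available. We show that, for Gaussian covariates, a Bahadur representation exists nevertheless. Its linear term is different, but for the usual losses its remainder has the order familiar from the sample median.

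The model is
$$y_i=\alpha_0+x_i'\beta_0+\varepsilon_i,\qquad 1\le i\le n. \tag{1}$$
The following assumptions are in force throughout:

- The $x_i$ are i.i.d. $N_p(0,\Sigma)$ with $\Sigma$ nonsingular, and $2\le p\le n-2$.
- The $\varepsilon_i$ are i.i.d., independent of the $x_i$, with a fixed continuous distribution function $F$.
- The loss $\rho$ is fixed, convex and $L$-Lipschitz, and $0$ is its only minimizer. Its right derivative is $\psi$.

Let $(\hat\alpha,\hat\beta)$ minimize $\sum\rho(y_i-\alpha-x_i'\beta)$. Denote the residuals by $r_i$ and their empirical distribution function by $\hat F_n$, and put
$$\kappa=p/n,\qquad \hat\mu=\hat\alpha-\alpha_0,\qquad \hat\tau=|\Sigma^{1/2}(\hat\beta-\beta_0)|.$$
With $|r|_{1:n}\le\dots\le|r|_{n:n}$ the ordered absolute residuals, the *modified residual MAD* is
$$\mathrm{MAD}_n^{(k)}=\tfrac12\Big(|r|_{\lfloor (n+k)/2\rfloor:n}+|r|_{\lfloor (n+k+1)/2\rfloor:n}\Big),\qquad 1\le k\le n-1. \tag{2}$$
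The ordinary MAD about the fit is the case $k=1$. We allow $k$ to depend on $n$ and write $q_n=(n+k)/(2n)$.

The modification comes from Tyler (1994) and Gather and Hilker (1997), and regression supplies its own reason for it. A least absolute deviations (LAD) fit has $p+1$ zero residuals, so the ordinary MAD vanishes once $p\ge n/2$. The choice $k=p+2$ gives the median of the nonzero absolute residuals, the scale used by Hill and Holland (1977).

Our method starts from a finite-sample density for a slightly perturbed fit. A change of variables turns it into the law of an i.i.d. sample weighted by three scalar constraints. Since a probability density has mass one, it is enough to find a lower bound of mass nearly one, and a local limit theorem provides it.

Section 2 states and discusses the results. Section 3 proves those for proportional dimension, and Section 4 treats $p=o(n)$.

## 2 The Bahadur Representations

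For $\lambda>0$ let $\rho_\lambda(z)=\min_r\{\rho(r)+(z-r)^2/(2\lambda)\}$. Let $\eta_\lambda(z)$ be the minimizing $r$, and let $\psi_\lambda=\rho_\lambda'$. Then
$$z=r+\lambda a,\ \ a\in\partial\rho(r)\quad\Longleftrightarrow\quad r=\eta_\lambda(z),\ \ a=\psi_\lambda(z), \tag{3}$$
and $0\le\lambda\psi_\lambda'\le1$ almost everywhere. For LAD, $\eta_\lambda$ is soft thresholding.

Let $P_0$ be the law of $\omega=(\varepsilon,G,U)$, whose components are independent with laws $F$, $N(0,1)$ and uniform on $[0,1]$. For $\theta=(\mu,\tau,\lambda)\in\mathbb R\times(0,\infty)^2$ define
$$Z=\varepsilon-\mu+\tau G,\qquad R=\eta_\lambda(Z),\qquad a=\psi_\lambda(Z),\qquad v=G-\lambda a/\tau,$$
$$b=\lambda\psi_\lambda'(Z),\qquad B=\mathbf 1\{U\le b\},\qquad \xi_\theta=\big(a,\ av,\ (B-\kappa)/\sqrt\kappa\big)',\qquad M(\theta)=E\xi_\theta .$$
By Stein's identity, $M(\theta)=0$ is equivalent to
$$Ea=0,\qquad \lambda^2Ea^2=\kappa\tau^2,\qquad Eb=\kappa. \tag{4}$$
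These are the equations of El Karoui *et al.* (2013), with an intercept added. By Lemma 9 they have a unique solution $\theta_n=(\mu_n,\tau_n,\lambda_n)$, and $\dot M(\theta_n)$ is nonsingular. A dot denotes the derivative in $\theta$.

With $H(y;\tau)=P(\varepsilon+\tau G\le y)$, the distribution functions of $R$ and $|R|$ are
$$F_\theta(x)=H(\mu+x+\lambda\psi(x);\tau),\qquad Q_\theta(x)=F_\theta(x)-F_\theta(-x-)\quad(x\ge0). \tag{5}$$
The MAD will be centered at $\zeta_n=Q_{\theta_n}^{-1}(q_n)$.

We also need sample counterparts of $\lambda$ and $G$. Let $\hat a$ be the vector with $\hat a_i\in\partial\rho(r_i)$, $\sum\hat a_i=0$ and $\sum\hat a_ix_i=0$ (see Lemma 8). Let $\chi$ be an independent chi variable with $p$ degrees of freedom, and put
$$\hat\lambda=\hat\tau\chi/|\hat a|,\qquad \hat\theta=(\hat\mu,\hat\tau,\hat\lambda),\qquad \hat g_i=(r_i+\hat\lambda\hat a_i-\varepsilon_i+\hat\mu)/\hat\tau .$$
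By (3),
$$r_i=\eta_{\hat\lambda}(\varepsilon_i-\hat\mu+\hat\tau\hat g_i),\qquad 1\le i\le n. \tag{6}$$

We use three conditions.

**(P)** $p/n\to\kappa_*\in(0,1)$. We then write $\theta_*$ for the solution of (4) at $\kappa_*$.

**(S)** Condition (P) holds. After removal of finitely many points, $\rho''$ exists and is bounded and Lipschitz on each remaining interval.

**(O)** $p\to\infty$ and $p/n\to0$. For some $\nu$, the function $\Psi(x)=E\psi(\varepsilon-\nu+x)$ vanishes at $0$ and has a derivative $\gamma>0$ there. Either $\rho$ is a quantile loss $c_+x^++c_-x^-$, or $F$ dominates a positive multiple of Lebesgue measure near $\nu$.

The LAD, quantile and Huber losses have the smoothness required in (S). For LAD, the requirement on $F$ in (O) is only that $F'(\nu)>0$ at the median $\nu$.

**Theorem 1** *(Coupling). Assume (P). On an extension of the probability space there are, for each $n$, i.i.d. $\omega_i=(\varepsilon_i^*,G_i,U_i)\sim P_0$, $1\le i\le n$, and a random integer $T_n=o_p(n)$ such that*
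$$(\varepsilon_i,\hat g_i)=(\varepsilon_i^*,G_i)\quad\text{for all } i>T_n.$$
*With $\iota_i=-\dot M(\theta_n)^{-1}\xi_{\theta_n}(\omega_i)$,*
$$\hat\theta-\theta_n=\frac1n\sum_{i=1}^n\iota_i+o_p(n^{-1/2}). \tag{7}$$
*Under (S), $T_n=O_p(n^{1/2})$ and the remainder in (7) is $O_p(n^{-3/4})$.*

Let $R_i$ be the value of $R$ at $(\theta_n,\omega_i)$.

**Theorem 2** *(Representations in proportional dimension). Assume (P).*

*(i) We have*
$$\hat F_n(x)-F_{\theta_n}(x)=\frac1n\sum_{i=1}^n\Big[\mathbf 1\{R_i\le x\}-F_{\theta_n}(x)+\dot F_{\theta_n}(x)\iota_i\Big]+\Delta_n(x),$$
*with $\sup_x|\Delta_n(x)|=o_p(n^{-1/2})$. Under (S) this supremum is $O_p(n^{-3/4}(\log n)^{1/2})$.*

*(ii) Suppose that $q_n\to q<1$ and that $\rho$ is $C^2$ near $\pm\zeta_*$, where $\zeta_*=Q_{\theta_*}^{-1}(q)$. Then*
$$\mathrm{MAD}_n^{(k)}-\zeta_n=\frac1n\sum_{i=1}^n\frac{q_n-\mathbf 1\{|R_i|\le\zeta_n\}-\dot Q_{\theta_n}(\zeta_n)\iota_i}{Q_{\theta_n}'(\zeta_n)}+\Delta_n, \tag{8}$$
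*with $\Delta_n=o_p(n^{-1/2})$. Under (S), $\Delta_n=O_p(n^{-3/4})$.*

For LAD we have $P(R=0)=\kappa$ at $\theta_n$, so the smoothness condition in (ii) says just that $q>\kappa_*$. It always holds for $k=p+2$.

**Theorem 3** *(Representation for $p=o(n)$). Assume (O) and $k=O(p)$. Let $\zeta$ be a median of $|\varepsilon-\nu|$. Suppose that $\psi$ is Lipschitz near $\pm\zeta$ and that the derivatives $f_\pm=F'(\nu\pm\zeta)$ exist, with $f_++f_->0$. Then*
$$\mathrm{MAD}_n^{(k)}-\zeta_n=Y_n+o_p(n^{-1/2}),$$
*where*
$$Y_n=\frac1n\sum_{i=1}^n\frac{\frac12-\mathbf 1\{|\varepsilon_i-\nu|\le\zeta\}+(f_--f_+)\psi(\varepsilon_i-\nu)/\gamma}{f_++f_-}.$$

**Corollary 4** *(Limit normal distributions). Under (P), $\sqrt n(\hat\mu-\mu_n,\hat\tau-\tau_n)$ has a centered nonsingular normal limit. Under the conditions of Theorem 2(ii), $\sqrt n(\mathrm{MAD}_n^{(k)}-\zeta_n)$ has a centered normal limit. Its variance is positive and is the limiting variance of the summands in (8).*

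**Corollary 5** *(The range $p=o(n)$ is sharp). Under the conditions of Theorem 2(ii), there are no constants $c_n$ and no $f\in L^2(F)$ with $\mathrm{MAD}_n^{(k)}=c_n+n^{-1}\sum f(\varepsilon_i)+o_p(n^{-1/2})$.*

**Remark 6** *An example and the scope of the results.* (i) Take LAD and standard normal errors, with density $\phi$ and distribution function $\Phi$. Put $z=\Phi^{-1}((1+\kappa)/2)$. Solving (4) gives, for $q_n>\kappa$,
$$\zeta_n=\Big(\frac{\kappa}{2z\phi(z)-(1-\kappa)z^2}\Big)^{1/2}\Big[\Phi^{-1}\Big(\frac{1+q_n}2\Big)-z\Big].$$
Dividing $\mathrm{MAD}_n^{(p+2)}$ by this constant gives a $\sqrt n$-consistent, asymptotically normal estimator of a normal scale for every $\kappa_*\in(0,1)$. At $\kappa=1/2$ the constant is about $0.750$, against the classical $0.674$.

(ii) In the same example with $k$ fixed, $\zeta_n-\zeta$ is approximately $-0.72\,\kappa$ for small $\kappa$. Thus $\zeta_n$ cannot be replaced by $\zeta$ in Theorem 3 once $p$ reaches order $\sqrt n$.

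(iii) Gaussianity of the covariates is essential to our proof. The loss has a fixed scale, and all the representations hold in probability. □

**Remark 7** *Comparisons with earlier work.* (i) For LAD, $Y_n$ is the linear term of Mazumder and Serfling (2009), with the sign of its second part as in their display (18). The conditions of Theorem 3 on $F$ are then those of their weak representation, plus continuity of $F$ everywhere. Earlier weak representations are due to Hall and Welsh (1985) and, for fixed $p$, Welsh (1986). The order $n^{-3/4}$ goes back to Bahadur (1966) and Kiefer (1967).

(ii) Portnoy (1986), Mammen (1996) and Chen and Lockhart (2001) study residual empirical processes with $p$ growing much more slowly than $n$, under smoothness conditions. Mammen shows that a bias dominates the fluctuations when $p^2/n\to\infty$. These papers allow designs that we do not.

(iii) In proportional dimension, the limit of $\hat\tau$ and the proximal description of a residual come from El Karoui *et al.* (2013), El Karoui (2013) and Donoho and Montanari (2016). Thrampoulidis, Abbasi and Hassibi (2018) obtain the limit of $\hat\tau$ for nonsmooth losses, and Lei, Bickel and El Karoui (2018) prove normality of single coefficients. These results do not give the $n^{-1/2}$ fluctuations of $\hat\tau$, $\hat F_n$ or the MAD. Bellec and Koriyama (2023) solve (4) without an intercept, and the existence argument in Lemma 9 adapts their variational problem.

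(iv) Exact densities of estimators were derived by Koenker and Bassett (1978) and Skovgaard (1990). Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025) apply the related Kac–Rice formula in high dimension, to exponential order. Lemma 10 is a formula of this kind, which we evaluate within a factor $1+o(1)$. □

## 3 Proof of the Representations in Proportional Dimension

We first deduce Theorem 2 and the corollaries from Theorem 1, which is then proved through Lemmas 8–12. The positive constants $c,C$ do not depend on $n$.

We use three empirical process bounds, in which $\mathbb G_n$ is the empirical process of an i.i.d. sample. Let $I(\delta)=\int_0^\delta(1+\log N_{[\,]}(s))^{1/2}ds$ be the $L^2$ bracketing integral of a class of functions.

- For indicators of half-planes, a Vapnik–Chervonenkis class, $E\sup|\mathbb G_nf|\le C$.
- If the envelope has $L^2$ norm at most $\delta$, then $E\sup|\mathbb G_nf|\le CI(\delta)$ (van der Vaart, 1998, Corollary 19.35).
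- If $|f|\le1$ and $Ef^2<\delta^2$ throughout, then $E\sup|\mathbb G_nf|\le CI(\delta)(1+I(\delta)/(\delta^2\sqrt n))$ (ibid., Lemma 19.36).

Suppose a family $f_s$, indexed by a parameter of fixed dimension, satisfies
$$E\sup_{|s'-s|\le\delta}|f_{s'}-f_s|^2\le C\delta \tag{9}$$
for all $s$ near $s_0$ and all small $\delta$. Covering by small balls and applying the second bound gives
$$E\sup_{|s-s_0|\le K/\sqrt n}|\mathbb G_n(f_s-f_{s_0})|=O(n^{-1/4}). \tag{10}$$
Conditioning on $\varepsilon$ also shows that, for $\tau$ in a compact subset of $(0,\infty)$,
$$\sup_yP\big(|\varepsilon+\tau G-y|\le\delta(1+|G|)\big)\le C\delta. \tag{11}$$

PROOF OF THEOREM 2. Let $\hat H_n(y;\tau)$ and $H_n(y;\tau)$ be the empirical distribution functions of the $\varepsilon_i+\tau\hat g_i$ and of the $\varepsilon_i^*+\tau G_i$. By (6),
$$\hat F_n(x)=\hat H_n(\hat\mu+x+\hat\lambda\psi(x);\hat\tau). \tag{12}$$

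Take integers $m\le n/2$ with $P(T_n>m)\to0$. The pairs $(\varepsilon_i,\hat g_i)$ are exchangeable. So the first $m$ of them have the same law as the last $m$, and this law is within $o(1)$ of the i.i.d. law in total variation. The half-plane bound, applied to the first $m$ terms of both samples, gives
$$\limsup_nP\big(n\sup|\hat H_n-H_n|>K\sqrt m\big)\le C/K.$$
Under (P) we may take $m=\lfloor\delta n\rfloor$ for any small $\delta$, so $\sup|\hat H_n-H_n|=o_p(n^{-1/2})$. Under (S) we may take any $m$ with $m/\sqrt n\to\infty$. A sequence that is $O_p(c_n)$ for every $c_n\to\infty$ is $O_p(1)$, so the supremum is then $O_p(n^{-3/4})$.

Now consider increments of $H_n-H$ between $(y,\tau_n)$ and points within $K/\sqrt n$ of it. By (10) and (11) they are $O_p(n^{-3/4})$ for any deterministic sequence $y$. The class of all such increments, with $y$ free, has second moments $O(n^{-1/2})$. It has polynomial bracketing numbers, by (11) with a grid in $\tau$ and a grid of quantiles in $y$. The third bound therefore gives $O_p(n^{-3/4}(\log n)^{1/2})$ uniformly in $y$. Since $H$ has bounded first and second derivatives for $\tau$ near $\tau_*$, part (i) follows from (12), (7) and Taylor's formula.

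For (ii), the function $Q_\theta(x)$ is $C^1$ near $(\theta_*,\zeta_*)$ with $Q_\theta'>0$, and under (S) its derivatives are Lipschitz there. Hence $\zeta_n\to\zeta_*$, and $Q_{\theta_n}(\zeta_n)=q_n$ for large $n$. Let $\hat Q_n$ be the empirical distribution function of the $|r_i|$, and let $\bar Y_n$ be the average in (8). The estimates above apply also to left limits. Used at the two relevant values of $y$, they give
$$\hat Q_n(x)-q_n=Q_{\theta_n}'(\zeta_n)(x-\zeta_n-\bar Y_n)+o_p(n^{-1/2})$$
uniformly in $|x-\zeta_n|\le K/\sqrt n$, with remainder $O_p(n^{-3/4})$ under (S). Now $\hat Q_n$ is monotone, $\bar Y_n=O_p(n^{-1/2})$, and both ranks in (2) are $nq_n+O(1)$. This proves (8). □

PROOF OF COROLLARIES 4 AND 5. By Lemmas 9 and 11, the summands in (7) and (8) converge in $L^2(P_0)$, and the limiting covariance of $\xi_{\theta_n}$ is nonsingular. The central limit theorem applies.

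Let $\ell_*$ be the limit of the summand in (8). For fixed $\varepsilon$, the function $E[\ell_*\mid\varepsilon,G]$ jumps at the value of $G$ where $R=\zeta_*$, since $a,v,b$ are continuous there. Thus $\mathrm{Var}(\ell_*-f(\varepsilon))>0$ for every $f\in L^2(F)$. Finally, $\sum f(\varepsilon_i)-\sum f(\varepsilon_i^*)=o_p(\sqrt n)$, because both samples are i.i.d. and $T_n=o_p(n)$. Both corollaries follow. □

From now on we use equivariance to take $\Sigma=I$ and to regard the estimator as the minimizer of $\sum\rho(\varepsilon_i-\mu+x_i'\beta)$, so that $\hat\tau=|\hat\beta|$. Let $X$ have rows $x_i'$, and let $\tilde X=[\mathbf 1,X]$ have rows $\tilde x_i'$.

**Lemma 8** *Almost surely the minimizer and the vector $\hat a$ exist and are unique, $\hat a\ne0$, and $\hat\tau>0$.*

PROOF. Almost surely any $p+1$ rows of $\tilde X$ are linearly independent. The objective is then coercive, so a minimizer and a vector $\hat a$ exist. Summing the subgradient inequalities shows that each such $\hat a$ serves for every minimizer.

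Suppose there are two minimizers. Their residuals differ at all indices outside some set $T$ of size $p$. For $i\notin T$, $\hat a_i$ is then the slope of a linear piece of $\rho$. There are countably many such slopes, and none is zero. Also $\sum_{i\notin T}\hat a_i\tilde x_i$ and the $\tilde x_j$, $j\in T$, are linearly dependent. For fixed $T$ and fixed slopes, their determinant is a nonzero polynomial in $X$, so this has probability zero.

Let $\mathcal C$ be the countable set consisting of $0$ and the kinks of $\rho$. If $|T|=p+2$ and $r_T=k\in\mathcal C^T$, then $\det[\mathbf 1,\varepsilon_T-k,X_T]=0$. This is a null event, since $\varepsilon_T-k$ is almost surely not a constant vector. So at most $p+1$ residuals lie in $\mathcal C$. The others determine their own $\hat a_i$, which are nonzero, and $\tilde X'\hat a=0$ determines the rest.

If $\hat\tau=0$, then $\hat a$ is also a subgradient vector for the location problem $\min_\mu\sum\rho(\varepsilon_i-\mu)$. There, almost surely, at most one residual lies in $\mathcal C$, so that vector is a nonzero function of $\varepsilon$ alone. It satisfies $X'\hat a=0$ with probability zero. □

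Put $u=(1,v,a)'$, $\bar A=E[buu']$ and $e_3=(0,0,1)'$. For a $3\times3$ matrix $A$, let $A_{[2]}$ be its upper left $2\times2$ block.

**Lemma 9** *For each $\kappa\in(0,1)$ the map $M$ is smooth and has exactly one zero. The zero depends smoothly on $\kappa$, and at it*
$$\sqrt\kappa\,|\det\dot M|=\frac{2}{\tau^2\lambda}\big(Ea^2\det\bar A_{[2]}-\det\bar A\big)>0. \tag{13}$$

PROOF. From (3),
$$\psi_{\lambda+s}(z)=\psi_\lambda\big(z-s\psi_{\lambda+s}(z)\big). \tag{14}$$
Hence $a$ is locally Lipschitz in $\theta$, with constant $O(1+|G|)$. At each $\theta$, almost surely, $da=(b/\lambda)(-d\mu+G\,d\tau-a\,d\lambda)$. Let $m_j=Ea^j$. Gaussian convolution makes $m_j$ infinitely differentiable in $\mu$, with jointly continuous derivatives, and
$$\partial_\tau m_j=\tau\partial_\mu^2m_j,\qquad \partial_\lambda m_j=\tfrac j{j+1}\partial_\mu m_{j+1},\qquad EaG=\tfrac\tau\lambda Eb=-\tau\partial_\mu m_1. \tag{15}$$
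So the $m_j$ and $M$ are smooth.

Define $\mathcal E(\theta)=E[\rho_\lambda(Z)-\rho(\varepsilon)]-\kappa\tau^2/(2\lambda)$. Its gradient is $(-Ea,\ EaG-\kappa\tau/\lambda,\ \kappa\tau^2/(2\lambda^2)-Ea^2/2)$. Therefore
$$M=\Big(-\mathcal E_\mu,\ \ \mathcal E_\tau+\frac{2\lambda}\tau\mathcal E_\lambda,\ \ \frac{\lambda}{\tau\sqrt\kappa}\mathcal E_\tau\Big)'. \tag{16}$$
The change of coordinates $x=(-d\mu,\ d\tau,\ \lambda\,d\tau/\tau-d\lambda)'$ has determinant $1$, and in these coordinates the Hessian form is
$$d^2\mathcal E=\lambda^{-1}x'\big(\bar A-\kappa\tau^2\lambda^{-2}e_3e_3'\big)x. \tag{17}$$
In particular $\bar A$ is continuous in $\theta$.

Given $Z$, the variable $v=(R-\varepsilon+\mu)/\tau$ has a continuous law. As $Eb>0$, it follows that $\bar A_{[2]}$ is positive definite. Where $\mathcal E_\lambda=0$, the $(3,3)$ entry of the matrix in (17) is $-E(1-b)a^2$. This is negative, because $\psi_\lambda$ is bounded and vanishes only at $0$. At such points, therefore, $\mathcal E_{\lambda\lambda}<0$ and the Hessian has negative determinant. With (16), this proves (13) at any zero of $M$.

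It remains to prove existence and uniqueness. For $\tau\ge0$ put $Y_0=\tau G-\mu$ and
$$\mathcal L(\mu,\tau)=\inf\big\{E[\rho(\varepsilon+Y)-\rho(\varepsilon)]:\ \|Y-Y_0\|_2\le\sqrt\kappa\,\tau\big\}.$$
This function is convex and Lipschitz. An admissible $Y$ has $\|Y\|_2\le2\|Y_0\|_2$ and
$$(1-\sqrt\kappa)\|Y_0\|_2^2\le EYY_0\le\|Y\|_1^{1/2}\|Y\|_2^{1/2}\|Y_0\|_4,$$
so $\|Y\|_1\ge c\|Y_0\|_2$. Since $\rho(x)\ge c|x|-C$,
$$E[\rho(\varepsilon+Y)-\rho(\varepsilon)]\ge c\|Y\|_1-C_K-(c+L)\|Y\|_2P(|\varepsilon|>K)^{1/2}.$$
Taking $K$ large shows that $\mathcal L$ is coercive and attains its minimum. No minimizer has $\tau=0$. Indeed, along $Y=Y_0-\tau\sqrt\kappa\,\psi(\varepsilon-\mu)/\|\psi(\varepsilon-\mu)\|_2$ the derivative at $\tau=0$ is $-\sqrt\kappa\|\psi(\varepsilon-\mu)\|_2<0$.

For $\tau>0$, the norm $\|\lambda a\|_2$ tends to $0$ as $\lambda\to0$. As $\lambda\to\infty$ it has lower limit at least $\|Z\|_2\ge\tau$. So $\mathcal E_\lambda=0$ has a root $\lambda(\mu,\tau)$, which is unique and smooth because $\mathcal E_{\lambda\lambda}<0$ at every root. The subgradient and Cauchy–Schwarz inequalities show that $Y=Y_0-\lambda a$ attains the infimum. Hence $\mathcal L(\mu,\tau)=\mathcal E(\mu,\tau,\lambda(\mu,\tau))$.

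The zeros of $M$ thus correspond to the minimizers of $\mathcal L$. These form a nonempty convex set and are isolated by (13), so there is exactly one. The implicit function theorem gives smoothness in $\kappa$. □

The next lemma is the finite-sample step. Given $\theta$ and $\omega_1,\dots,\omega_n$, write $a=(a_i)$ and $A=\sum B_iu_iu_i'$, and put
$$W=\frac{2E\chi\,|a|}{\tau\lambda^2}\Big(\det A_{[2]}-\frac{\det A}{|a|^2}\Big), \tag{18}$$
with $W=0$ if $a=0$. Let $\phi_h$ be the $N(0,h^2)$ density, and let $k_h(s)=\phi_h(s_1)\phi_h(s_2)\mathbf 1\{|s|\le h^{1/2}\}$ on $\mathbb R^2$. The parameter $h$ tends to zero along a sequence, with $n$ fixed.

**Lemma 10** *There are random $\theta^h$ and $\omega_i^h=(\varepsilon_i,g_i^h,U_i^h)$ such that $(\theta^h,g^h)\to(\hat\theta,\hat g)$ almost surely and the following holds. For each compact set $\Theta$ of parameters there are numbers $\delta_h\to0$ such that, on $\{\theta\in\Theta,\ \sum G_i^2\le3n^2,\ W\ge1\}$, the law of $(\theta^h,\omega^h)$ dominates*
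$$(1-\delta_h)\,W\,k_h\Big(\sum a_i,\sum a_iv_i\Big)\,\mathbf 1\Big\{\sum B_i=p+1\Big\}\,d\theta\,P_0^n(d\omega). \tag{19}$$

PROOF. Condition on $\varepsilon$. With an independent $\Xi\sim N(0,I_{p+1})$, minimize
$$\sum\rho_{h^2}(\varepsilon_i-\mu+x_i'\beta)-h\,\Xi'(\mu,\beta).$$
At a minimizer put
$$\tau=|\beta|,\quad w=X\beta/\tau,\quad a_i=\psi_{h^2}(\varepsilon_i-\mu+\tau w_i),\quad D_i=\psi_{h^2}'(\varepsilon_i-\mu+\tau w_i),$$
$$s=(|a|^2+h^2)^{1/2},\quad \ell=\tau\chi/s,\quad \lambda=\ell+h^2,\quad g=w+\ell a/\tau .$$
This defines $(\theta^h,g^h)$. If there is no minimizer, or if $\tau=0$, define them arbitrarily. By convexity and Lemma 8, minimizers exist for small $h$ and converge to the unperturbed one. Every limit point of $a$ satisfies the conditions that define $\hat a$. This proves the asserted convergence.

For fixed $X$, the gradient map $(\mu,\beta)\mapsto(-\mathbf 1'a,X'a)$ is Lipschitz. Its fibers are convex, so by the area formula almost every fiber has at most one point. By the Cauchy–Binet formula its Jacobian is
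$$\sum_{|S|=p+1}D_S\det(\tilde X_S)^2,\qquad D_S=\prod_{i\in S}D_i.$$
At the minimizer, draw $S$ with probability proportional to these terms. The area formula shows that, given $X$, the density of $(\mu,\beta,S)$ is
$$\phi_h(\mathbf 1'a)\,\phi_h^{\otimes p}(X'a)\,D_S\det(\tilde X_S)^2.$$

For fixed $\beta$, rotate $X$ into $[w,Y]$, again a standard Gaussian matrix. Each of the $p-1$ columns $y$ of $Y$ carries the weight $\phi_h(y'a)$. This weight has mean $(2\pi s^2)^{-1/2}$ and changes the covariance of the column to $I-aa'/s^2$. A $j\times j$ matrix with independent $N(0,C)$ columns has expected squared determinant $j!\det C$. Projecting orthogonally to $\mathbf 1_S$ and $w_S$, we find that $\det[\mathbf 1,w,Y]_S^2$ has mean $(p-1)!\,\Gamma_S$ under the new covariance, where
$$\Gamma_S=\mathrm{Gr}(\mathbf 1_S,w_S)-s^{-2}\,\mathrm{Gr}(\mathbf 1_S,w_S,a_S)$$
and Gr denotes the Gram determinant.

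Now use polar coordinates for $\beta$ and insert the conditional density of $\ell$. The density of $(\mu,\tau,\ell,w,S)$ is
$$C_p\,\frac{s\,\ell^{p-1}}{\tau}\,\Gamma_S\,D_S\,\phi_h(\mathbf 1'a)\,\phi_h(w'a)\,\phi^{\otimes n}(w)\,e^{-\ell^2s^2/(2\tau^2)}.$$
By the duplication formula,
$$C_p=\frac{2\pi^{p/2}}{\Gamma(p/2)}\cdot\frac{2^{1-p/2}}{\Gamma(p/2)}\cdot\frac{(p-1)!}{(2\pi)^{(p-1)/2}}=2E\chi .$$

Next change variables from $w$ to $g$. This map is coordinatewise bi-Lipschitz, with $dg_i=(1+\ell D_i)\,dw_i$. By (3), $a_i=\psi_\lambda(\varepsilon_i-\mu+\tau g_i)$, so $b_i^h:=\ell D_i/(1+\ell D_i)$ equals $(\ell/\lambda)b_i$. We have
$$D_S\,dw=\ell^{-p-1}\prod_{i\in S}b_i^h\prod_{i\notin S}(1-b_i^h)\,dg,$$
$$\phi_h(w'a)\,\phi^{\otimes n}(w)\,e^{-\ell^2s^2/(2\tau^2)}=\phi_h(w'a-\ell h^2/\tau)\,\phi^{\otimes n}(g).$$
Thus, where the construction succeeds, $(\theta^h,g^h,S)$ has density
$$\frac{2E\chi\,s\,\Gamma_S}{\tau\ell^2}\,\phi_h(\mathbf 1'a)\,\phi_h(w'a-\ell h^2/\tau)\,\phi^{\otimes n}(g)\prod_{i\in S}b_i^h\prod_{i\notin S}(1-b_i^h). \tag{20}$$

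Draw the $U_i^h$ independently, uniformly on $[0,b_i]$ for $i\in S$ and on $(b_i,1]$ otherwise, with any choice if the interval is degenerate. The products in (20) are at least $(\ell/\lambda)^{p+1}$ times the same products with $b_i$ in place of $b_i^h$.

On the stated set, $w=v+h^2a/\tau$ is bounded and $|a|$ is bounded away from zero. So the first factor in (20) is $(1+o(1))W$, uniformly. The argument of the second $\phi_h$ is $v'a+O(h^2)$, and $\phi_h(x+O(h^2))/\phi_h(x)\to1$ uniformly in $|x|\le h^{1/2}$. This proves (19). □

We evaluate (19) in the local coordinates
$$\theta(t)=\theta_n+n^{-1/2}(t_1,t_2,\sqrt\kappa\,t_3),\qquad J_n(t)=\sqrt n\,\frac{\partial M(\theta(t))}{\partial t}.$$
Write $\hat t$ and $t^h$ for the coordinates of $\hat\theta$ and $\theta^h$, and put $\xi^\circ=(a,av)$. Call a set $I$ of indices *typical at* $t$ if, at $\theta(t)$,
$$\Big|\sum_I(a_i^2-Ea^2)\Big|\le np^{-1/10},\qquad \Big\|\sum_I(B_iu_iu_i'-\bar A)\Big\|\le p^{9/10},\qquad \sum_IG_i^2\le n^2.$$
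We need four properties, each holding at $\theta(t)$ for large $n$, uniformly for bounded $t$.

**(R1)** $\tau\asymp\sqrt\kappa$, $\lambda\asymp\kappa$, $E[b(1+G^4)]=O(\kappa)$, and $J_n(t)\to J$ with $J$ nonsingular.

**(R2)** $\mathrm{Cov}\,\xi_\theta\to V$ with $V$ positive definite, $P(B=0)\ge c$, and $\mathrm{Cov}(\xi^\circ\mid B=0)\ge cI$.

**(R3)** $P_0\ge c\kappa(P_1+P_2)$ for two probability laws carried by $\{B=1,\ |\xi^\circ|\le C\}$. The sum of independent copies of $\xi^\circ$ under $P_1$ and $P_2$ has a density bounded by $C$.

**(R4)** If $\{1,\dots,n\}$ is split into at most three typical sets, then $W=(1+o(1))n^3|\det J|$.

By (R1) and Chebyshev's inequality, any given set of indices is typical with probability $1-O(p^{-4/5})$.

**Lemma 11** *Under (P), properties (R1)–(R4) hold, and $\xi_\theta$ is $L^2$-continuous in $(\theta,\kappa)$ at $(\theta_*,\kappa_*)$. Under (S), the family $\xi_\theta$ also satisfies (9) near $\theta_*$.*

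PROOF. Properties (R1) and (R4) follow from Lemma 9, continuity of $\bar A$, equations (4), and $E\chi\sim\sqrt p$.

For $L^2$-continuity only $B$ needs attention. By (14), $b=\lambda_*\psi'_{\lambda_*}(\tilde Z)+O(|\lambda-\lambda_*|)$ with $\tilde Z=Z-(\lambda-\lambda_*)a$. As $\theta\to\theta_*$, the variables $\tilde Z$ converge pointwise and have uniformly bounded densities. Approximating $\psi'_{\lambda_*}$ in $L^1(\mathbb R)$ by bounded continuous functions gives $E|B_\theta-B_{\theta_*}|=E|b_\theta-b_{\theta_*}|\to0$.

Under (S), $b$ is locally Lipschitz in $(Z,\lambda)$, with a uniform constant, off finitely many lines $Z=x_j+\lambda\psi(x_j\pm)$. So (9) follows from (11) and the uniform distribution of $U$.

By continuity it suffices to check (R2) at $\theta_*$, where $P(B=0)=1-\kappa_*$. Suppose $c_1a+c_2av$ is constant on $\{B=0\}$. Given $Z$ and $U$, the variable $v$ has a continuous law, and $a\ne0$ almost surely. Hence $c_2=0$. Since $a$ takes both signs on $\{B=0\}$, also $c_1=0$. As $B$ is nondegenerate, $V$ is positive definite too.

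For (R3), choose $c_0>0$ with $[-2c_0,2c_0]\subset(\inf\psi,\sup\psi)$. Let $r(a)$ be a nondecreasing selection from $(\partial\rho)^{-1}(a)$. The substitution $a=\psi_\lambda(z)$ gives
$$P(B=1,\ a\in da,\ \varepsilon\in de)=\frac\lambda\tau\,\phi\Big(\frac{r(a)+\lambda a-e+\mu}{\tau}\Big)\,da\,F(de). \tag{21}$$
We use two facts:

(a) $|r(a)|\le C\tau$ for $|a|\le2c_0$.

(b) There are intervals $I_1,I_2$ within $C\tau$ of $\mu$, each of $F$-measure at least $c\tau$, with $\inf I_1-\sup I_2\ge c\tau$.

Both are clear here, because $\tau\asymp1$ and $F$ is continuous.

Under $P_1$ let $a$ be uniform on $[-2c_0,-c_0]$ and let $\varepsilon\sim F(\cdot\mid I_1)$ independently. Under $P_2$ use $[c_0,2c_0]$ and $I_2$. In both cases give $\omega$ its $P_0$-conditional law given $(a,\varepsilon)$ and $B=1$. By (21), $P_0\ge c\kappa(P_1+P_2)$, and $\xi^\circ$ is bounded under both laws.

Fix the errors $e_1,e_2$ and the sum $a_1+a_2=s$. Then
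$$\tau(a_1v_1+a_2v_2)=a_2r(a_2)+(s-a_2)r(s-a_2)+(e_1-e_2)a_2+\text{constant}.$$
The function $ar(a)$ is nonincreasing for $a<0$ and nondecreasing for $a>0$. So the first two terms are nondecreasing in $a_2$, and $a_1v_1+a_2v_2$ increases in $a_2$ at rate at least $c$. Since $(s,a_2)$ has a bounded density, so does $(s,\ a_1v_1+a_2v_2)$. □

Let $\phi_V$ be the $N_3(0,V)$ density.

**Lemma 12** *Assume (R1)–(R3), and let $m\kappa\to\infty$. Split an i.i.d. sample $\omega_1,\dots,\omega_m$ into two halves. Let $E_1,E_2$ be events determined by the respective halves, with probabilities tending to one uniformly for bounded $t$. On $E_1\cap E_2$, the law of $(\sum\xi_i^\circ,\sum B_i)$ at $\theta(t)$ dominates a measure on $\mathbb R^2\times\mathbb Z$ with density*
$$m^{-3/2}\kappa^{-1/2}\,[\phi_V(y)-o(1)]^+ .$$
*Here $y$ is the corresponding value of $m^{-1/2}\sum(\xi_\theta(\omega_i)-M(\theta))$. The $o(1)$ is uniform in $y$ and in bounded $t$.*

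PROOF. It suffices to treat an arbitrary bounded sequence $t$. After halving $c$ in (R3), write
$$P_0=c\kappa P_1+c\kappa P_2+(1-2c\kappa)P_3,\qquad (1-2c\kappa)P_3\ge P_0/2.$$
Generate each observation by first choosing its component. Discard the event that component 1 or component 2 is chosen fewer than twice. This event has probability at most $Ce^{-cm\kappa}$. We first show that the retained law has density $m^{-3/2}\kappa^{-1/2}(\phi_V(y)+o(1))$.

Let $\varphi_j(x,s)$, for $x\in\mathbb R^2$ and $|s|\le\pi$, be the characteristic function of $(\xi^\circ,B)$ under $P_j$. Let $w$ be the density in (R3), so that $|\varphi_1\varphi_2|=|\hat w(x)|$. Fix a small $\delta>0$. Since $w$ is bounded and has bounded support, $|\hat w|\ge1/2$ for $|x|\le\delta$, and $|\hat w|\le1-c$ for $|x|\ge\delta$.

The function $\Omega=\exp\{-m(1-|\varphi_3|^2)/8\}$ is the characteristic function of a compound Poisson vector $(\Pi,\Pi_0)\in\mathbb R^2\times\mathbb Z$. Hence
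$$\int|\hat w(x)|^2\,\Omega(x,s)\,dx\le CP(|\Pi|\le C)\le C\int_{|x|\le\delta}\Omega(x,0)\,dx\le\frac Cm. \tag{22}$$
The first inequality is Fourier inversion for the bounded, compactly supported density $w*w(-\,\cdot)$. The second is Esseen's inequality, obtained by integrating against a Fejér kernel. The third holds because, under $P_3$, $\xi^\circ$ has bounded third moments and covariance at least $cI$.

For $|x|\ge\delta$, the multinomial expansion bounds the Fourier transform of the retained law by
$$(m\kappa)^4|\hat w|^2\big(c\kappa|\varphi_1|+c\kappa|\varphi_2|+(1-2c\kappa)|\varphi_3|\big)^{m-4}\le(m\kappa)^4e^{-cm\kappa}|\hat w|^2\,\Omega,$$
where we used $|\varphi_1|+|\varphi_2|\le1+|\hat w|$. For $|x|\le\delta$, let $N_3$ count the choices of component 3. By Cauchy–Schwarz, the transform of the discarded part is at most
$$Ce^{-cm\kappa}\big(E|\varphi_3|^{2N_3}\big)^{1/2}\le Ce^{-cm\kappa}|\hat w|^2\,\Omega .$$
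By (22), both bounds integrate to $o(m^{-3/2}\kappa^{-1/2})$. Only $\varphi_0^m$ on $\{|x|\le\delta\}$ remains.

Using an independent copy, marked by a tilde, write
$$1-|\varphi_0|^2=E\big[1-\cos\big(x\cdot(\xi^\circ-\tilde\xi^\circ)+s(B-\tilde B)\big)\big].$$
By (R2), the event $B=\tilde B=0$ contributes at least $c|x|^2$. The event that $B=1$, $\tilde B=0$ and both planar vectors are bounded contributes at least $c\kappa s^2-C|x|^2$. Combining the two lower bounds gives $|\varphi_0|\le1-c(|x|^2+\kappa s^2)$. Lyapunov's condition holds because $m\kappa\to\infty$. Fourier inversion and dominated convergence now give the claimed density.

Apply this result to each half and convolve. After normalization both densities are bounded and converge uniformly to Gaussian densities, and their convolution converges uniformly to $\phi_V$. Removing mass $o(1)$ from either factor changes the normalized convolution by $o(1)$ uniformly. We may therefore restrict to $E_1\cap E_2$. □

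PROOF OF THEOREM 1. Under (P), let $m=\lfloor\delta n\rfloor$ for a fixed $\delta\in(0,1/2)$. Under (S), let $m\le n/2$ be any sequence with $m/\sqrt n\to\infty$. For an i.i.d. sample define $\Lambda$ and $\mathcal R$ by
$$\Lambda(t)=\sum_{i>m}\xi_{\theta(t)}(\omega_i)+mM(\theta(t))=\Lambda(0)+\sqrt n\,J_n(0)t+\mathcal R(t).$$
By Lemmas 9 and 11, $E|\mathcal R(t)|^2=o(n)$ uniformly in $|t|\le K$. Under (S), (10) gives $E\sup_{|t|\le K}|\mathcal R(t)|=O(n^{1/4})$. Put
$$t^*=-n^{-1/2}J_n(0)^{-1}\Lambda(0),\qquad \mathcal W=\{t:\ |J_n(0)(t-t^*)|\le K'\sqrt{m/n}\}.$$
These depend only on $(\omega_i)_{i>m}$, and $t^*=O_p(1)$.

Call $t$ *good* if $\{m+1,\dots,n\}$ is typical at $t$ and $|\mathcal R(t)|\le\epsilon_n\sqrt m$, where $\epsilon_n\to0$ slowly enough. The volume of the points of $\{|t|\le K\}$ that are not good is $o_p(\mathrm{vol}\,\mathcal W)$. For $m=\lfloor\delta n\rfloor$ this follows from Chebyshev's inequality and Fubini's theorem. Under (S) the bound on $\mathcal R$ is uniform, while the atypical points have expected volume $O(n^{-4/5})$ and $\mathrm{vol}\,\mathcal W\ge cn^{-3/4}$.

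Restrict (19) to good $t\in\mathcal W$ with $|t|\le K$, and to the event that both halves of $\{1,\dots,m\}$ are typical. Use (R4), integrate out $\omega_1,\dots,\omega_m$ by Lemma 12, and note that $d\theta=n^{-3/2}\sqrt\kappa\,dt$. For all sufficiently small $h$, the law of $(\omega_i^h)_{i>m}$ on the event $t^h\in\mathcal W$ then dominates $L_nP_0^{n-m}$, where
$$L_n=(1-o(1))\,|\det J|\Big(\frac nm\Big)^{3/2}\int_{\text{good }t\in\mathcal W,\ |t|\le K}\Big[\phi_V\Big(\frac{\Lambda(t)}{\sqrt m}\Big)-o(1)\Big]^+dt.$$
Substitute $y=\sqrt{n/m}\,J_n(0)(t-t^*)$. On the event $\mathcal W\subset\{|t|\le K\}$ we obtain
$$L_n\ge1-e(K')-o_p(1),\qquad e(K')=\int_{|y|>K'}\phi_V(y)\,dy.$$
That event has probability arbitrarily close to one when $K$ is large. Consequently, letting first $h\to0$ and then $n\to\infty$, each of the following has upper limit at most $e(K')$:

- the total variation distance between the law of $(\omega_i^h)_{i>m}$ and $P_0^{n-m}$;
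- the probability that $t^h\notin\mathcal W$, with $\mathcal W$ computed from $(\omega_i^h)_{i>m}$.

We now use the maximal coupling theorem of Goldstein (1979). It states that two random sequences in a Polish space can be coupled so that, simultaneously for all $m$, the probability that they differ after index $m$ equals the total variation distance between their laws after index $m$. Couple $\omega^h$ in this way with an i.i.d. sample $\omega$. The coupling does not depend on $m$ or $K'$. The event
$$(\varepsilon_i,g_i^h)=(\varepsilon_i^*,G_i)\ \text{ for all } i>m,\qquad |J_n(0)(t^h-t^*(\omega))|\le K'\sqrt{m/n} \tag{23}$$
then has probability at least $1-2e(K')$ in the same iterated limit.

For each $n$, the joint laws of the data, $\chi$, $\theta^h$, $g^h$, $\omega$ and $(\xi_{\theta_n}(\omega_i))_i$ are tight as $h\to0$. Take a weak limit point. It couples the data and $(\hat\theta,\hat g)$ with an i.i.d. sample. The event (23) is closed in these variables, so its lower bound passes to the limit.

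Letting $K'\to\infty$ gives $P(T_n>m)\to0$, where $T_n$ is the last index of disagreement. Also $\hat t-t^*=O_p(\sqrt{m/n})$, with limiting tail bounds that do not depend on the choice of $m$. Adding the first $m$ scores to $\Lambda(0)$ changes $t^*$ by a term of second moment $O(m/n)$. Under (P), let $\delta\to0$. Under (S), use the fact that $m/\sqrt n$ may diverge arbitrarily slowly. This gives all the assertions. □

## 4 Proof of the Representation for $p=o(n)$

Here we need no coupling, only a way to transfer variance bounds from an i.i.d. sample to the data. Lemmas 13 and 14 below provide it. Translate so that $\nu=0$.

PROOF OF THEOREM 3. Apply Lemma 14 with $f_\theta=a-\psi(\varepsilon)$. Since $\sum\hat a_i=0$ and the first row of $J$ is $(-\gamma,0,0)$,
$$\hat t_1=\frac1{\gamma\sqrt n}\sum\psi(\varepsilon_i)+o_p(1). \tag{24}$$

Differentiability at $\pm\zeta$ gives $\kappa^{-1/2}[F(\pm\zeta+\sqrt\kappa\,y)-F(\pm\zeta)]\to f_\pm y$, with the bound $C|y|$. After Gaussian convolution,
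$$\kappa^{-1/2}\big[H(\pm\zeta+\sqrt\kappa\,y;\sqrt\kappa\,\tilde\tau)-F(\pm\zeta)\big]\to f_\pm y$$
together with first derivatives, locally uniformly in $y\in\mathbb R$ and $\tilde\tau>0$.

By Lemma 13, $\mu_n=o(\sqrt\kappa)$, $\tau_n\asymp\sqrt\kappa$ and $\lambda_n\asymp\kappa$. Also $q_n=1/2+O(\kappa)$. It follows from (5) that $\zeta_n=\zeta+o(\sqrt\kappa)$ and that $Q_{\theta_n}(\zeta_n)=q_n$ for large $n$. Since $n^{-1/2}=o(\sqrt\kappa)$, the convergence of derivatives gives
$$\sqrt n\,\big[Q_{\theta(t)}(\zeta_n+s/\sqrt n)-q_n\big]\to(f_++f_-)s+(f_+-f_-)t_1, \tag{25}$$
uniformly for bounded $s$ and $t$.

Fix $s$. Bound $\mathbf 1\{|R|\le\zeta_n+s/\sqrt n\}$ above and below by continuous ramps in $|R|$ of width $1/n$. By (25), this changes the mean by $o(n^{-1/2})$. Subtract $\mathbf 1\{|\varepsilon|\le\zeta\}$ from each ramp. The differences tend to zero in $L^2$, so Lemma 14 applies to them. With (24) and (25), it yields
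$$\sqrt n\,\big[\hat Q_n(\zeta_n+s/\sqrt n)-q_n\big]=(f_++f_-)(s-\sqrt n\,Y_n)+o_p(1).$$
The left side is monotone in $s$, and $\sqrt nY_n$ is tight. Hence every order statistic of the $|r_i|$ with rank $nq_n+O(1)$ equals $\zeta_n+Y_n+o_p(n^{-1/2})$. □

**Lemma 13** *Assume (O), and put $\sigma^2=E\psi^2(\varepsilon)$. Then $(\mu_n/\sqrt\kappa,\ \tau_n/\sqrt\kappa,\ \lambda_n/\kappa)\to(0,\sigma/\gamma,1/\gamma)$, and (R1)–(R4) hold with*
$$J=\begin{pmatrix}-\gamma&0&0\\0&2\gamma&-\gamma\sigma\\0&0&\gamma\end{pmatrix},\qquad V=\mathrm{diag}(\sigma^2,\sigma^2,1).$$

PROOF. Write $\theta=(\sqrt\kappa\,\tilde\mu,\sqrt\kappa\,\tilde\tau,\kappa\tilde\lambda)$, with $\tilde\theta=(\tilde\mu,\tilde\tau,\tilde\lambda)$ in a compact subset of $\mathbb R\times(0,\infty)^2$. Let $\Psi_j(x)=E\psi_\lambda^j(\varepsilon+x)$. By (3),
$$\Psi(x-L\lambda)\le\Psi_1(x)\le\Psi(x+L\lambda).$$
So $\kappa^{-1/2}\Psi_1(\sqrt\kappa\,x)\to\gamma x$, with the bound $C(1+|x|)$. By Gaussian convolution, $\tilde m_1=\kappa^{-1/2}m_1$ converges to $-\gamma\tilde\mu$, together with all derivatives in $(\tilde\mu,\tilde\tau)$.

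Monotonicity of $\psi_\lambda$ gives $|\Psi_j(x)-\Psi_j(0)|\le jL^{j-1}|\Psi_1(x)-\Psi_1(0)|$. Thus all derivatives of $m_j$ of positive order in $(\tilde\mu,\tilde\tau)$ are $O(\sqrt\kappa)$. By (15), $\partial_{\tilde\lambda}m_j$ and its $\tilde\mu$-derivatives are $O(\kappa)$. Also $m_2\to\sigma^2>0$. Therefore
$$\kappa^{-1/2}M=\big(\tilde m_1,\ -\tilde\tau\,\partial_{\tilde\mu}\tilde m_1-\tilde\lambda m_2/\tilde\tau,\ -\tilde\lambda\,\partial_{\tilde\mu}\tilde m_1-1\big)'\ \longrightarrow\ \big(-\gamma\tilde\mu,\ \gamma\tilde\tau-\sigma^2\tilde\lambda/\tilde\tau,\ \gamma\tilde\lambda-1\big)'$$
in $C^1$ on compact sets.

The limit has the nondegenerate zero $(0,\sigma/\gamma,1/\gamma)$, with derivative $J$ there. By the inverse function theorem $M$ has a zero whose rescaling converges to this point, and by Lemma 9 that zero is $\theta_n$. The point $\theta(t)$ corresponds to $\tilde\theta_n+t/\sqrt p$, so $J_n(t)\to J$.

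At $\theta(t)$, Stein's identity gives
$$\kappa^{-1}E[bG^j]=\frac{\lambda}{\kappa\tau}E\big[\Psi_1(\tau G-\mu)(G^{j+1}-jG^{j-1})\big]\to EG^j.$$
This completes (R1). Since $v-G=O(\sqrt\kappa)$, it also shows that $\bar A=O(\kappa)$ and $\bar A_{[2]}/\kappa\to I$. On typical sets, (18) then gives $W/n^3\to2\gamma^3=|\det J|$, which is (R4). Property (R2) follows from these moment bounds and from $\xi^\circ\to(\psi(\varepsilon),\psi(\varepsilon)G)$ in $L^2$.

It remains to check (R3). For a quantile loss, $r(a)=0$ and $F'(0)>0$. Facts (a) and (b) in the proof of Lemma 11 then hold with $I_1=[\tau,2\tau]$ and $I_2=-I_1$, and that proof applies unchanged.

Otherwise, choose $c_0$ so small that $[0,r(2c_0)]$ lies inside an open interval on which $F$ dominates a positive multiple of Lebesgue measure. Substitute $e=\mu+r(a)-\tau v$ in (21). On $\{B=1\}$, the law of $(a,v)$ then dominates $c\kappa$ times Lebesgue measure on $[c_0,2c_0]\times[0,1]$. Take $P_1=P_2$ with $(a,v)$ uniform on this rectangle. Under this law $\xi^\circ$ already has a bounded density. □

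**Lemma 14** *Assume (O). Then $\hat t=O_p(1)$. Let $f_\theta(\varepsilon,G)$, which may depend on $n$, be bounded, measurable, and continuous in $(\theta,G)$. Put $\bar f_\theta=f_\theta-Ef_\theta$. If $\mathrm{Var}f_{\theta(t)}\to0$ uniformly for bounded $t$, then*
$$\sum_{i=1}^n\bar f_{\hat\theta}(\varepsilon_i,\hat g_i)=o_p(\sqrt n).$$

PROOF. Fix $K$ and $\epsilon>0$. For $j=1,2$, let $E_j$ be the event that the $j$th half of an i.i.d. sample of size $n$ is typical at $t$ and that its sum of $\bar f_{\theta(t)}$ is at most $\epsilon\sqrt n$ in absolute value. By Chebyshev's inequality, $P(E_j)\to1$ uniformly in $|t|\le K$.

Integrate (19) over $|t|\le K$ and $E_1\cap E_2$. Use (R4), Lemma 12 with $m=n$, and $\sqrt nM(\theta(t))\to Jt$. This gives
$$\liminf_{n\to\infty}\ \liminf_{h\to0}\ P\Big(|t^h|\le K,\ \Big|\sum\bar f_{\theta^h}(\varepsilon_i,g_i^h)\Big|\le2\epsilon\sqrt n\Big)\ge|\det J|\int_{|t|\le K}\phi_V(Jt)\,dt.$$
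For fixed errors the event is closed in $(\theta^h,g^h)$. By Lemma 10 the same lower bound therefore holds for $(\hat\theta,\hat g)$. The right side tends to one as $K\to\infty$. □
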